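\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\nO}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large\bfseries On near-optimal denoising for synchronization\\ and factor models under arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In angular synchronization with unknown amplitudes, every column of the data shows a part of one hidden vector, multiplied by an unknown factor. We consider the general form of this problem, $Y_j=P_jUV_j+\text{noise}$ for $j=1,\dots,m$, where the hidden matrix $U$ has $r$ columns and the known designs $P_j$ are arbitrary. The factors $V_j$ may have any magnitudes. They are either well-conditioned square matrices, such as multiples of rotations, or independent random vectors whose second and fourth moments are comparable in all directions. For $r=1$ this is no restriction. For independent noise of known variance $\sigma^2$ and bounded kurtosis, we estimate the noiseless data in one pass and in polynomial time. The mean squared error is of the order of $\sigma^2$ times the number of unknowns, up to one logarithm of $m$ and of a known upper bound on the signal-to-noise ratio. Up to this logarithm the bound is optimal in the worst case, including its dependence on $r$. It requires no randomness of the designs, no incoherence, no spectral gap and no lower bound on the signal. We deduce recovery guarantees for rotation synchronization with unknown amplitudes, and fast prediction rates for multi-task regression and matrix completion with random factors and bounded labels under any sampling distribution.
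\end{abstract}

\section{Introduction}

This paper deals with the estimation of a signal that is observed many times, each time through a known linear map and up to an unknown factor. The basic example is \emph{angular synchronization} \cite{Singer}. In the version that comes up in ptychography \cite{Iwen,FKM}, one sees noisy products $y_\ell y_j^*$ along the edges of a graph, and the amplitudes $|y_\ell|$ may differ by orders of magnitude. The $j$-th column of these data is the restriction of $y$ to the neighbors of $j$, multiplied by the scalar $y_j^*$. If the restriction is replaced by any linear map $P_j$, and the vector $y$ by an $n\times r$ matrix $U$, we arrive at the model
\begin{equation}\label{eq:model}
Y_j=\Theta_j+\sigma G_j,\qquad \Theta_j=P_jUV_j,\qquad j=1,\dots,m,
\end{equation}
with noise $G_j$ and unknown factors $V_j$ of size $r\times k$.

For $r=1$, model \eqref{eq:model} also describes blind gain calibration and, after a Fourier transform, multichannel blind deconvolution \cite{LingStrohmer,LKR}. When the $V_j$ are multiples of rotations, it describes rotation synchronization and the registration of overlapping point clouds \cite{CKS}. When they are random vectors, it is the factor model with missing data, or multi-task regression with a shared linear representation \cite{TJJ,Du}.

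For general designs $U$ is not identifiable, so we measure the error by $\sum_j\nF{\tilde\Theta_j-\Theta_j}^2$. In synchronization this quantity weights each relative phase by the amplitudes involved, and it is what enters the known stability bounds. The raw data have an expected error of $\sigma^2$ times the number of measurements. The goal is $\sigma^2$ times the number of unknowns, which is $r(n+km)$.

Existing guarantees for efficient algorithms fall into two groups. The first group reaches or approaches this goal for benign designs, such as complete or random graphs with equal amplitudes \cite{ZB,GaoZhang}, entries sampled from a product distribution \cite{NW}, or Gaussian matrices $P_j$ \cite{TJJ,TJNO,NV}. The second group allows arbitrary graphs or sampling patterns, but its bounds are larger or depend on the regularity of the pattern and of the signal \cite{FKM,SS,Foucart,CosseDemanet}. In particular, Filbir, Krahmer and Melnyk \cite{FKM} treat arbitrary weighted graphs in terms of the total energy of the noise. They point out that the theory for Gaussian noise does not cover unequal amplitudes, and they ask for noise models and error measures that are closer to the applications.

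We show that one logarithmic factor is all that has to be paid for an arbitrary design. A simple one-pass estimator satisfies
\begin{equation}\label{eq:intro}
\E\sum_{j=1}^m\nF{\tilde\Theta_j-\Theta_j}^2\ \lesssim\ \sigma^2\,r(n+km)\,\log(2mR)
\end{equation}
for all $P_j$ and all $U$, where $R$ is a known upper bound on the signal-to-noise ratio. The noise has to be independent, with known variance and bounded kurtosis. For $r\ge2$ the factors have to be either well-conditioned square matrices or sufficiently spread random vectors. The designs may be chosen with full knowledge of $U$. The estimator returns denoised data, not a factorization. To our knowledge, \eqref{eq:intro} is the first bound of this order for a polynomial-time method under arbitrary linear designs.

The estimator maintains a positive definite matrix $A$, which represents an ellipsoid of plausible signals. After each observation it shrinks the ellipsoid in all observed directions, by an amount that estimates the error just made, and it widens the ellipsoid along the observation itself. The widening is enough to keep $\tr(U^*AU)$ under control, and it costs very little volume. The total error is therefore bounded by the growth of $\log\det A$.

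Several ingredients are classical. Volume arguments for rank-one rescalings appear in the ellipsoid method and in \cite{DV}, and log-determinant potentials appear in online learning \cite{CCG}. Normalized outer products are the building block of Tyler's estimator \cite{Tyler}. For $r=1$, the balance between shrinking and widening reflects the cross-relation identity $(\nO{\theta}^2I-\theta\theta^*)\theta=0$ of blind deconvolution \cite{Xu,LKR}. The denoising step is a form of blockwise Stein shrinkage \cite{Cai}. Our contribution is to let the shrinkage factor drive the rescaling, so that the volume accounts for the risk at every noise level and in every rank.

\section{Problem setup and previous results}\label{sec:setup}

Let $\F$ be $\mathbb R$ or $\mathbb C$. For $\F=\mathbb R$, unitary means orthogonal. We write $\nO{\cdot}$ for the Euclidean and the spectral norm, $\nF{\cdot}$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants. Running times refer to exact arithmetic, with eigendecompositions counted as polynomial-time operations.

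In \eqref{eq:model}, the matrices $P_j\in\F^{D_j\times n}$ and $U\in\F^{n\times r}$ are deterministic and $\sigma>0$. Fix $K\ge1$. We make the following assumption on the noise.
\begin{itemize}
\item[(N)] The pairs $(V_j,G_j)$, $j\in[m]$, are independent. Given $V_j$, the entries $g$ of $G_j$ are independent, with $\E g=0$, $\E|g|^2=1$ and $\E|g|^4\le K$.
\end{itemize}
Known variances that differ between the rows of $Y_j$ can be absorbed into $P_j$. For the factors we assume that one of the following two conditions holds, with unknown scales $s_1,\dots,s_m\ge0$.
\begin{itemize}
\item[(A)] We have $k=r$, the $V_j$ are deterministic, and $s_j^2I\preceq V_jV_j^*\preceq Ks_j^2I$ for all $j$.
\item[(B)] We have $k=1$, and $\E|a^*V_j|^2\ge s_j^2$ and $\E|a^*V_j|^4\le K^2s_j^4$ for all $j$ and all unit vectors $a\in\F^r$.
\end{itemize}
Condition (A) holds for all multiples of unitary matrices, and hence for all scalars when $r=1$. Condition (B) holds with an absolute constant $K$ if $V_j=s_j\zeta_j$ for standard Gaussian or random sign vectors $\zeta_j$. Since $U$ is arbitrary, a common linear transformation of the $V_j$ can be moved into $U$. Thus the $\zeta_j$ may also be drawn from any fixed Gaussian law with invertible covariance, whatever its mean and condition number. In both cases
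\begin{equation}\label{eq:second}
\E\,V_jV_j^*\preceq Ks_j^2I.
\end{equation}
Finally, let $R\ge1$ be a number such that
\begin{equation}\label{eq:R}
s_j\,\nO{P_j}\,\nF{U}\le R\,\sigma\quad\text{for all }j\in[m],
\qquad\text{and set}\quad \Lambda=\lceil\log_2(2mR^2)\rceil .
\end{equation}

For synchronization we use a graph on $[d]$ with a set $E$ of undirected edges and weights $w_{\ell,j}\ge0$. Its Laplacian is given by $f^*L_Gf=\sum_{\{\ell,j\}\in E}w_{\ell,j}|f_\ell-f_j|^2$. For vertex weights $\mu\in(0,\infty)^d$, let $\tau_\mu$ be the second smallest eigenvalue of $\diag(\mu)^{-1/2}L_G\diag(\mu)^{-1/2}$. For $\mu\equiv1$ this is the usual spectral gap $\tau_G$. Our starting point is the following result.

\begin{theorem}[{\cite[Corollary 3.4]{FKM}}]\label{thm:FKM}
Let $y\in\mathbb C^d$ have nonzero entries with phases $x=\sgn(y)$. Let $Y$ be the restriction of $yy^*$ to the edges and the diagonal, and let $\hat Y$ be a Hermitian perturbation of $Y$ with the same support. Suppose that $\tau_G>0$ for the weights $w_{\ell,j}=|\hat Y_{\ell,j}|^2$. If $\tilde x$ minimizes $\sum_{\{\ell,j\}\in E}w_{\ell,j}|z_\ell-\sgn(\hat Y_{\ell,j})z_j|^2$ over all vectors $z$ with unimodular entries, then
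\[
\min_{\theta}\nO{\tilde x-e^{i\theta}x}^2\le 16\,\frac{\nF{\hat Y-Y}^2}{\tau_G}.
\]
\end{theorem}

For independent noise the numerator is of order $\sigma^2|E|$, so the bound does not reflect that such noise averages out. Other results for rank-one matrices on arbitrary patterns are due to Cosse and Demanet \cite{CosseDemanet}, Hendrickx, Olshevsky and Saligrama \cite{HOS}, and Chen, Xi and Yu \cite{CXY}. They concern the recovery of unobserved entries and need entries that do not vanish.

For higher rank, suppose that $N$ noisy entries of an $n\times m$ matrix of rank $r$, bounded by $\beta$, are drawn from an arbitrary distribution. Max-norm regularization then predicts a new entry with mean squared error of order
\begin{equation}\label{eq:slow}
\beta^2\sqrt{r(n+m)/N},
\end{equation}
while the global minimizer of the nonconvex rank-constrained problem attains $\beta^2r(n+m)/N$ up to logarithms \cite{SS,FS}. These two statements need no assumption on the factors. Foucart et al.\ \cite{Foucart} give efficient estimators for deterministic patterns. Their bounds involve the distance of the pattern from a rank-one weight matrix, and this distance is large for the band patterns of ptychography.

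For designs that are not coordinate projections, Du et al.\ \cite{Du} analyze the global minimizer of the nonconvex least squares problem. The efficient methods in \cite{TJJ,TJNO,NV,BKF} are analyzed for Gaussian or well-conditioned sub-Gaussian designs. Zhang et al.\ \cite{ZTAM} allow non-isotropic covariates, given enough samples per task to whiten them and a good initialization.

\section{Error bounds for arbitrary designs}\label{sec:results}

We begin with the estimator. It uses the data, the designs and the numbers $\sigma,r,K,R$. Observations with $P_j=0$ are estimated by zero and dropped. We divide each $Y_j$ by $\sigma$ and each $P_j$ by $\nO{P_j}$, and we multiply the output by $\sigma$ at the end. Set
\[
A_0=I_n,\qquad \eta=\frac{k}{4K^3r}\le\frac14,
\]
and perform the following steps for $j=1,\dots,m$.
\begin{enumerate}
\item \emph{Split.} Diagonalize $\Gamma=P_jA_{j-1}^{-1}P_j^*$. For $b\in[\Lambda]$, let the $q_b$ columns of $Q_b$ be an orthonormal basis of the eigenvectors with eigenvalues in $(2^{-b},2^{1-b}]$. From now on, only indices $b$ with $q_b\ge1$ are used. Put
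\[
\Gamma_b=Q_b^*\Gamma Q_b,\qquad F_b=\Gamma_b^{-1/2}Q_b^*P_j,\qquad Y_{j,b}=Q_b^*Y_j .
\]
\item \emph{Shrink.} Output
\[
\tilde\Theta_j=\sum_b\phi_b\,Q_bY_{j,b},\qquad\text{where}\quad
\phi_b=\frac{\nF{Y_{j,b}}^2-kq_b}{\nF{Y_{j,b}}^2+kq_b}\in[-1,1].
\]
\item \emph{Rescale.} Let $\Pi_b$ be the orthogonal projector onto the column space of $\Gamma_b^{-1/2}Y_{j,b}$, and set
\[
M_b=(1+\eta\phi_b)\big(I-\tfrac12\Pi_b\big),\qquad
A_j=A_{j-1}+I+\sum_bF_b^*(M_b-I)F_b .
\]
\end{enumerate}
Only standard matrix operations occur, so the running time is polynomial in the size of the input and in $\Lambda$. We state the general bound first and then turn to its consequences.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with arbitrary $P_1,\dots,P_m$ and $U$. Suppose that {\rm(N)} and \eqref{eq:R} hold, together with one of {\rm(A)} and {\rm(B)}. Then the estimator above satisfies
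\[
\E\sum_{j=1}^m\nF{\tilde\Theta_j-\Theta_j}^2\ \le\ 200\,K^3\,\sigma^2\,r\,(n+km)\,\Lambda .
\]
\end{theorem}

The numbers $D_j$ of measurements do not appear in the bound. For $r=1$ the theorem applies to every instance of blind gain calibration $Y_j=v_jP_ju+\sigma G_j$. If the $P_j$ are coordinate projections and (B) holds, it denoises the observed entries of the matrix $U(V_1,\dots,V_m)$ on every fixed pattern. The pattern may depend on $U$ and on the scales $s_j$.

The bound cannot be improved by more than the factor $\Lambda$, even with unlimited computation.

\begin{proposition}\label{prop:lower}
Let $\F=\mathbb R$, $r\le c\min(n,m)$ and $P_j=I_n$. Let the $V_j$ be independent and uniform on $\{\pm1\}^r$, and let the noise be standard Gaussian and independent of them. For every estimator there is a matrix $U$ with $\nF U\le\sigma\sqrt n$ such that
\[
\E\sum_{j=1}^m\nO{\tilde\Theta_j-\Theta_j}^2\ge c\,\sigma^2r(n+m).
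\]
\end{proposition}

Our first application returns to synchronization. The phases are replaced by unitary matrices of any size, and the amplitudes are not known.

\begin{corollary}\label{cor:sync}
Let $y_\ell=a_\ell O_\ell$, $\ell\in[d]$, with unknown $a_\ell\ge0$ and unknown unitary $O_\ell\in\F^{r\times r}$. For every edge $\{\ell,j\}$, $\ell>j$, of an arbitrary graph we observe
\[
\hat Y_{\ell,j}=y_\ell y_j^*+\sigma_{\ell,j}G_{\ell,j},
\]
where the $\sigma_{\ell,j}>0$ are known and all entries of the $G_{\ell,j}$ are independent, with the moments in {\rm(N)}. Let $\rho\ge1$ be a known upper bound on $\max a_\ell^2/\min\sigma_{\ell,j}$. Then one can compute in polynomial time matrices $\tilde Y_{\ell,j}$ with
\begin{equation}\label{eq:sync1}
\E\sum_{\{\ell,j\}\in E}\sigma_{\ell,j}^{-2}\,\nF{\tilde Y_{\ell,j}-y_\ell y_j^*}^2\le CK^3r^2d\log(2dr\rho).
\end{equation}
Suppose further that vertex weights $\mu$ are given and that $\tau_\mu>0$ for the true weights $w_{\ell,j}=a_\ell^2a_j^2/\sigma_{\ell,j}^2$. Then a randomized polynomial-time algorithm finds unitary matrices $\tilde O_\ell$ with
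\begin{equation}\label{eq:sync2}
\E\min_{O\ \mathrm{unitary}}\sum_{\ell=1}^d\mu_\ell\,\nF{\tilde O_\ell-O_\ell O}^2\le \frac{CK^3r^2d\log(2dr\rho)}{\tau_\mu}.
\end{equation}
\end{corollary}

For $r=1$, $\mu\equiv1$ and equal variances, \eqref{eq:sync2} has the form of Theorem \ref{thm:FKM}, with the gap of the true weights in place of the measured ones. The number of edges in the numerator has become the number of vertices times a logarithm. On the band graph of ptychography with mask size $\delta$, this removes a factor $\delta$ up to that logarithm.

The second application concerns data that have not been observed. Each sample consists of a task index $J$, a covariate $p$ and a label $z$.

\begin{corollary}\label{cor:pred}
Let $V_1,\dots,V_m$ be independent and satisfy {\rm(B)}. Let $(J_t,p_t)$, $t=0,\dots,N$, be drawn independently of each other and of the $V_j$ from an arbitrary unknown distribution on $[m]\times\{p\in\F^n:\nO p\le1\}$. Let
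\[
z_t=f_t+\xi_t,\qquad f_t=p_t^*UV_{J_t},
\]
where the $\xi_t$ are i.i.d., independent of everything else, and centered with known variance $\sigma_0^2\ge0$. Suppose that $|z_t|\le\beta$ almost surely and $s_j\nF U\le R\beta$ for all $j$, with known $\beta>0$ and $R\ge1$. From the labeled samples $t=1,\dots,N$ and the query $(J_0,p_0)$, a randomized polynomial-time algorithm computes $\tilde f_0$ with
\[
\E\,|\tilde f_0-f_0|^2\le CK^3\beta^2\,\frac{r(n+m)\log(2mNR)}{N}.
\]
\end{corollary}

The tasks may have unrelated and degenerate covariate distributions, and each may have far fewer than $n$ samples. If the $p_t$ are coordinate vectors, this is matrix completion under an arbitrary sampling distribution. In that case the square root in \eqref{eq:slow} disappears as soon as one of the two factors is random in the sense of (B).

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
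Scalars can be moved between $P_j$, $U$ and $V_j$. We may therefore assume that $\sigma=1$, $\nO{P_j}=1$, $\nF U\le1$ and $s_j\le R$. Let $\E_j$ denote the expectation given $(V_i,G_i)_{i<j}$. At step $j$, the matrices $A_{j-1}$, $Q_b$, $\Gamma_b$ and $F_b$ are fixed under $\E_j$. The theorem rests on the following three claims. For every $j$,
\begin{equation}\label{eq:I1}
I\preceq A_j\preceq4^\Lambda I,\qquad \log\det A_j\ge\log\det A_{j-1}+\sum_b\log\det M_b,
\end{equation}
and for every block $b$ of step $j$,
\begin{align}
\E_j\nF{\phi_bY_{j,b}-Q_b^*\Theta_j}^2&\le32K^3r\,\big(\E_j\log\det M_b+k\big)+160K,\label{eq:I2}\\
\E_j\tr\big(U^*F_b^*(M_b-I)F_bU\big)&\le0.\label{eq:I3}
\end{align}

We first deduce the theorem. Since $A_{j-1}\succeq I$, the eigenvalues of $\Gamma$ lie in $[0,1]$. Let the columns of $Q_\infty$ be an orthonormal basis of the eigenvectors with eigenvalues at most $2^{-\Lambda}$. Then
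\begin{equation}\label{eq:split}
\nF{\tilde\Theta_j-\Theta_j}^2=\sum_b\nF{\phi_bY_{j,b}-Q_b^*\Theta_j}^2+\nF{Q_\infty^*\Theta_j}^2 .
\end{equation}
By \eqref{eq:I3} we have $\E_j\tr(U^*A_jU)\le\tr(U^*A_{j-1}U)+1$, and hence $\E\tr(U^*A_{j-1}U)\le j$. Moreover, \eqref{eq:second} gives
\[
\E_j\nF{Q_\infty^*\Theta_j}^2\le KR^2\,\nO{Q_\infty^*P_jA_{j-1}^{-1/2}}^2\,\nF{A_{j-1}^{1/2}U}^2\le KR^2\,2^{-\Lambda}\tr(U^*A_{j-1}U).
\]
By the choice of $\Lambda$, the last term of \eqref{eq:split} has expectation at most $K$. There are at most $m\Lambda$ blocks in total. By \eqref{eq:I1}, the sum of $\log\det M_b$ over all of them is at most $\log\det A_m\le2n\Lambda$. Summing \eqref{eq:I2} therefore yields
\[
\E\sum_j\nF{\tilde\Theta_j-\Theta_j}^2\le32K^3r(2n+km)\Lambda+160Km\Lambda+Km\le200K^3r(n+km)\Lambda .
\]

\medskip\noindent\emph{Proof of \eqref{eq:I1}.}
Assume that $A_{j-1}\succeq I$ and put $W_b=F_bA_{j-1}^{-1/2}$. Then
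\[
W_bW_{b'}^*=\Gamma_b^{-1/2}Q_b^*\Gamma Q_{b'}\Gamma_{b'}^{-1/2}
\]
equals $I$ for $b=b'$ and $0$ otherwise. So the rows of all the $W_b$ together are orthonormal. It follows that $I+\sum_bW_b^*(M_b-I)W_b$ is unitarily equivalent to the direct sum of the $M_b$ and an identity matrix. Each $M_b$ is positive definite. Hence
\[
A_j-I=A_{j-1}^{1/2}\Big(I+\sum_bW_b^*(M_b-I)W_b\Big)A_{j-1}^{1/2}
\]
is positive definite, with determinant $\det A_{j-1}\prod_b\det M_b$. This proves $A_j\succeq I$ and the inequality for the determinants. For the upper bound, note that $M_b-I\preceq\frac14I$ and
\[
\sum_bF_b^*F_b=P_j^*\Big(\sum_bQ_b\Gamma_b^{-1}Q_b^*\Big)P_j\preceq2^\Lambda I .
\]
Since $2m\le2^\Lambda$, we get $A_j\preceq(1+m+m2^\Lambda/4)I\preceq4^\Lambda I$.

\medskip
For the other two claims we fix $j$ and $b$ and drop both indices. In particular, $\E$ stands for $\E_j$. The data of the block are
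\[
Y=BV+Q^*G\in\F^{q\times k},\qquad B=Q^*PU .
\]
We write
\[
\nu=kq,\qquad e=\nF{BV}^2,\qquad \bar\phi=\frac{e}{e+2\nu}.
\]
The first lemma says that $\phi$ behaves like $\bar\phi$, and that $\nu\bar\phi$ controls the risk.

\begin{lemma}\label{lem:shrink}
Conditionally on $V$,
\[
\bar\phi-\frac{8K}{\nu}\le\E\phi\le\bar\phi,\qquad
\E\phi^2\le\bar\phi+\frac{16K}{\nu},\qquad
\E\nF{\phi Y-BV}^2\le4\nu\bar\phi+32K .
\]
\end{lemma}

\begin{proof}
Let $g$ be the vector of entries of $G$. Then $\nF{Q^*G}^2=g^*\Omega g$ for an orthogonal projector $\Omega$ of rank $\nu$, and
\[
g^*\Omega g-\nu=\sum_i\Omega_{ii}(|g_i|^2-1)+\sum_{i<l}2\RE(\Omega_{il}\,\bar g_ig_l).
\]
All terms on the right are centered and pairwise uncorrelated. Therefore
\[
\Var(g^*\Omega g)\le K\sum_i\Omega_{ii}^2+4\sum_{i<l}|\Omega_{il}|^2\le2K\nF\Omega^2=2K\nu .
\]
Set
\[
Z=\nF Y^2+\nu=e+2\RE\tr\big((BV)^*Q^*G\big)+g^*\Omega g+\nu .
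\]
Then $Z\ge\nu$, its mean is $\bar Z=e+2\nu$, and $\Var Z\le2\cdot4e+2\cdot2K\nu\le8K\bar Z$. As $\phi=1-2\nu/Z$ and $\bar\phi=1-2\nu/\bar Z$, we have
\begin{equation}\label{eq:phi}
Z(\phi-\bar\phi)=2\nu\,\frac{Z-\bar Z}{\bar Z}.
\end{equation}
Consequently,
\[
\Delta:=\E\big[Z(\phi-\bar\phi)^2\big]=\frac{4\nu^2}{\bar Z^2}\,\E\frac{(Z-\bar Z)^2}{Z}\le\frac{32K\nu}{\bar Z}\le16K .
\]
By \eqref{eq:phi}, the variable $Z(\phi-\bar\phi)$ is centered. Using \eqref{eq:phi} once more, we obtain
\[
\E(\phi-\bar\phi)=\E\big[(1-Z/\bar Z)(\phi-\bar\phi)\big]=-\frac{\Delta}{2\nu},
\]
which gives the first assertion. The second follows from
\[
\E\phi^2=\bar\phi^2+2\bar\phi\,\E(\phi-\bar\phi)+\E(\phi-\bar\phi)^2\le\bar\phi+\Delta/\nu .
\]
For the third, write $\phi Y-BV=(\phi-\bar\phi)Y+(\bar\phi Y-BV)$. The first summand has mean square at most $\Delta$. Since $(1-\bar\phi)e=2\nu\bar\phi$, the second has mean square $(1-\bar\phi)^2e+\bar\phi^2\nu\le2\nu\bar\phi$.
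\end{proof}

\noindent\emph{Proof of \eqref{eq:I2}.}
The projector $\Pi$ has rank at most $k$, so $\log\det M\ge q\log(1+\eta\phi)-k$. We use $\log(1+x)\ge x-x^2$ for $|x|\le\frac14$. Conditionally on $V$, Lemma \ref{lem:shrink} gives
\[
\E\log\det M+k\ \ge\ q\eta\Big(\bar\phi-\frac{8K}\nu\Big)-q\eta^2\Big(\bar\phi+\frac{16K}{\nu}\Big)
\ \ge\ \frac{q\eta}{2}\Big(\bar\phi-\frac{32K}{\nu}\Big)=\frac{\nu\bar\phi-32K}{8K^3r}.
\]
We insert the resulting bound on $\nu\bar\phi$ into the third assertion of the lemma and average over $V$. This proves \eqref{eq:I2}.

\medskip
For the last claim we need to know how much of the hidden matrix is captured by $\Pi$. Put $T=2^{-b/2}\Gamma_b^{-1/2}$. By the definition of the block, $\frac12I\preceq T^2\preceq I$, and $\Pi$ projects onto the column space of $TY$. Let
\[
S=B^*T^2B\in\F^{r\times r},\qquad h=s^2\tr S .
\]

\begin{lemma}\label{lem:proj}
Under {\rm(A)} or {\rm(B)},
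\[
\E\nF{\Pi TB}^2\ \ge\ \frac{k}{K^2r}\cdot\frac{h}{h+\nu}\,\tr S .
\]
\end{lemma}

\begin{proof}
We may assume that $s>0$. Let $H\in\F^{k\times r}$ be any function of $V$. The columns of $TYH$ lie in the range of $\Pi$, so
\[
\nF{\Pi TB}^2=\tr S-\nF{(I-\Pi)TB}^2\ge\tr S-\nF{TB(I-VH)-TQ^*GH}^2 .
\]
Given $V$, the matrix $TQ^*GH$ is centered, with mean square $\nF T^2\nF H^2\le q\nF H^2$. Hence
\begin{equation}\label{eq:var}
\E\nF{\Pi TB}^2\ge\E\Big[2\RE\tr(SVH)-\tr(H^*V^*SVH)-q\nF H^2\Big].
\end{equation}

In case (A), put $\gamma=q/s^2$ and $H=V^{-1}S(S+\gamma I)^{-1}$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $S$. Since $\nO{V^{-1}}\le1/s$, the right side of \eqref{eq:var} is at least
\[
\sum_{i=1}^r\Big(\frac{2\lambda_i^2}{\lambda_i+\gamma}-\frac{(\lambda_i+\gamma)\lambda_i^2}{(\lambda_i+\gamma)^2}\Big)
=\sum_{i=1}^r\frac{\lambda_i^2}{\lambda_i+\gamma}\ge\frac{(\tr S)^2}{\tr S+r\gamma}=\frac{h}{h+\nu}\tr S .
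\]
Here we used the Cauchy--Schwarz inequality and $\nu=rq$. As $k=r$, this proves the assertion.

In case (B) we have $\nu=q$. For a positive semidefinite matrix $X$, the spectral theorem and Minkowski's inequality give
\[
s^2\tr X\le\E\,V^*XV\le\big(\E(V^*XV)^2\big)^{1/2}\le Ks^2\tr X .
\]
Take $H=tV^*S$ with $t>0$. By these bounds and the Cauchy--Schwarz inequality, the right side of \eqref{eq:var} is
\[
2t\,\E\,V^*S^2V-t^2\,\E\big[(V^*SV+q)\,V^*S^2V\big]\ \ge\ s^2\tr(S^2)\,\big(2t-t^2K^2(h+\nu)\big).
\]
We choose $t=1/(K^2(h+\nu))$ and use $s^2\tr(S^2)\ge s^2(\tr S)^2/r=h\tr S/r$.
\end{proof}

\noindent\emph{Proof of \eqref{eq:I3}.}
By \eqref{eq:second} we have $\E e\le Ks^2\nF B^2\le2Kh$. Lemma \ref{lem:shrink} and Jensen's inequality then give
\[
\E\phi\le\E\frac{e}{e+2\nu}\le\frac{Kh}{Kh+\nu}\le\frac{Kh}{h+\nu}.
\]
Furthermore, $FU=2^{b/2}TB$ and
\[
M-I=\eta\phi I-\tfrac12(1+\eta\phi)\Pi\preceq\eta\phi I-\tfrac14\Pi .
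\]
With Lemma \ref{lem:proj} and the definition of $\eta$ we conclude that
\[
2^{-b}\,\E\tr\big(U^*F^*(M-I)FU\big)\le\eta\,\E\phi\,\tr S-\tfrac14\E\nF{\Pi TB}^2
\le\Big(\eta K-\frac{k}{4K^2r}\Big)\frac{h\tr S}{h+\nu}=0 .
\]
This completes the proof of the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
This is the usual hypercube argument. Let $U=\alpha X$, where $X$ is uniform on $\{\pm1\}^{n\times r}$ and $\alpha^2=\sigma^2/\min(n,m)$. Then $\nF U\le\sigma\sqrt n$, and it suffices to bound the risk averaged over $X$. With $V=(V_1,\dots,V_m)$, the noiseless data are $\Theta=\alpha XV$. After transposing if necessary, we may assume that $m\le n$.

Since $r\le cm$, we have $VV^*\succeq\frac m4I$ with probability at least $\frac12$ \cite[Theorem 4.6.1]{Vershynin}. Fix such a $V$ and reveal it to the estimator. With the right inverse $V^+=V^*(VV^*)^{-1}$,
\[
\nF{\tilde\Theta-\Theta}^2\ge\frac m4\,\nF{\tilde\Theta V^+-\alpha X}^2 .
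\]
If all entries of $X$ but one are revealed as well, the two remaining possibilities are Gaussian laws whose means are at distance $2\alpha\sqrt m=2\sigma$. Any guess of that sign is wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>\frac18$. So each of the $nr$ entries of $\tilde\Theta V^+-\alpha X$ has mean square at least $\alpha^2/8$. The risk is therefore at least $\sigma^2nr/64\ge\sigma^2r(n+m)/128$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sync}]
Stack the $y_\ell$ to a matrix $U\in\F^{dr\times r}$ and put $V_j=y_j^*$ and $s_j=a_j$. Let $P_j$ select the blocks $\ell>j$ adjacent to $j$ and divide them by $\sigma_{\ell,j}$. The matrices $\hat Y_{\ell,j}/\sigma_{\ell,j}$ then form an instance of \eqref{eq:model} that satisfies (A), with $\sigma=1$, $n=dr$, $m=d$ and $R=\rho\sqrt{dr}$. Theorem \ref{thm:main} gives \eqref{eq:sync1}. Denote the sum in \eqref{eq:sync1} by $\varepsilon^2$.

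For \eqref{eq:sync2} we use squared weights, as in Theorem \ref{thm:FKM}, together with the standard semidefinite relaxation. For an edge $\{\ell,j\}$ with $\ell>j$, write $y_\ell y_j^*/\sigma_{\ell,j}=\alpha X$ with $\alpha=\sqrt{w_{\ell,j}}$ and $X=O_\ell O_j^*$. We suppress the edge indices. By a singular value decomposition, compute a nearest matrix to $\tilde Y_{\ell,j}/\sigma_{\ell,j}$ of the form $\tilde\alpha\tilde X$ with $\tilde\alpha\ge0$ and $\tilde X$ unitary. Then $\delta=\nF{\tilde\alpha\tilde X-\alpha X}$ satisfies
\[
\sum_E\delta^2\le4\varepsilon^2,\qquad \sqrt r\,|\tilde\alpha-\alpha|\le\delta,\qquad \tilde\alpha\nF{\tilde X-X}\le2\delta .
\]
Now minimize $\sum_E\tilde\alpha^2\nF{Z_\ell-\tilde XZ_j}^2$, up to an additive error of $1$, over all $Z_\ell\in\F^{r\times dr}$ with $Z_\ell Z_\ell^*=I$. This is a semidefinite program in the blocks $Z_\ell Z_j^*$. The feasible point $Z_\ell=(O_\ell,0)$ shows that the value obtained is at most $16\varepsilon^2+1$. Put $\Phi_\ell=O_\ell^*Z_\ell$, so that $\nF{\Phi_\ell-\Phi_j}=\nF{Z_\ell-XZ_j}$. From
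\[
\alpha(Z_\ell-XZ_j)=\tilde\alpha(Z_\ell-\tilde XZ_j)+(\alpha-\tilde\alpha)Z_\ell+(\tilde\alpha\tilde X-\alpha X)Z_j
\]
we get $\sum_Ew_{\ell,j}\nF{\Phi_\ell-\Phi_j}^2\le(8\varepsilon+1)^2$.

Draw an index $J$ with probabilities proportional to $\mu$, and let $\bar\Phi$ be the $\mu$-weighted mean of the $\Phi_\ell$. The variational characterization of $\tau_\mu$, applied to each entry, gives
\[
\E_J\sum_\ell\mu_\ell\nF{\Phi_\ell-\Phi_J}^2=2\sum_\ell\mu_\ell\nF{\Phi_\ell-\bar\Phi}^2\le\frac{2(8\varepsilon+1)^2}{\tau_\mu}.
\]
Let $\tilde O_\ell$ be a unitary matrix nearest to $Z_\ell Z_J^*$. Since $\Phi_J\Phi_J^*=I$,
\[
\nF{\tilde O_\ell-O_\ell O_J^*}\le2\nF{Z_\ell Z_J^*-O_\ell O_J^*}=2\nF{(\Phi_\ell-\Phi_J)\Phi_J^*}\le2\nF{\Phi_\ell-\Phi_J}.
\]
Taking $O=O_J^*$ and using \eqref{eq:sync1} proves \eqref{eq:sync2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pred}]
We hide labels at random and add noise in such a way that the variance remains known. For $t=0,\dots,N$, draw $\chi_t\in\{0,1\}$ and $\omega_t\in\{\pm1\}$ uniformly and independently, and set
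\[
z_t'=\chi_t\Big(2z_t+\omega_t\sqrt{2(\beta^2-|z_t|^2)}\Big).
\]
Condition on all $(J_t,p_t)$ and all $V_j$. Then the $z'_t$ are independent, with
\[
\E z'_t=f_t,\qquad \E|z'_t|^2=\E|z_t|^2+\beta^2=|f_t|^2+\sigma_0^2+\beta^2 .
\]
So they all have the variance $\sigma^2=\sigma_0^2+\beta^2\in[\beta^2,2\beta^2]$. Also $|z'_t-f_t|\le(\sqrt6+1)\beta\le4\sigma$, and hence $\E|z'_t-f_t|^4\le16\sigma^4$.

Let $P_j$ have the rows $p_t^*$ with $J_t=j$, and let $Y_j$ consist of the corresponding $z'_t$. Given the $(J_t,p_t)$, Theorem \ref{thm:main} applies with $\max(K,16)$ in place of $K$ and $R\sqrt{N+1}$ in place of $R$. It provides estimates $\tilde f_t$ with
\[
\E\sum_{t=0}^N|\tilde f_t-f_t|^2\le CK^3\beta^2r(n+m)\log(2mNR).
\]
A permutation of the rows of $P_j$ and $Y_j$ permutes $\tilde\Theta_j$ and leaves $A_j$ unchanged. Since the samples are exchangeable, all $N+1$ terms of the sum have the same expectation. Conditioning on the event $\chi_0=0$ at most doubles the expectation of the term $t=0$. On this event $z'_0=0$, so the label $z_0$ is not needed. The algorithm runs the procedure with $\chi_0=0$ and returns $\tilde f_0$.
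\end{proof}

\section{Discussion and future work}

Theorem \ref{thm:main} shows that, under (N) and either (A) or (B), no choice of graph, amplitudes or linear designs prevents efficient denoising at nearly the parametric rate. Connectivity enters only afterwards, when the denoised data are converted into phases or rotations as in \eqref{eq:sync2}. We do not claim that this second step is optimal on every graph.

Several restrictions remain. For $r\ge2$ we do not cover vectors $V_j$ that are chosen adversarially together with the designs. Such a vector can lie almost in the kernel of $P_jU$. The observation then says nothing about the dominant directions of $P_jU$, and Lemma \ref{lem:proj} fails. The variance of the noise has to be known, because $\phi_b$ compares the energy of a block with its expected value under pure noise. Adversarial errors, which are the subject of \cite{FKM}, are not included in our model. It would be useful to have a single bound for both kinds of noise.

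Finally, we have not optimized the constants or tested the estimator numerically. It stores a dense $n\times n$ matrix, which is too expensive at the dimensions common in ptychography. A natural next question is whether a sparse or low-rank approximation of $A_j$ preserves the three inequalities \eqref{eq:I1}--\eqref{eq:I3}.

\end{document}
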